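\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent{\em Proof:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fo}{F^{\circ}}
\newcommand{\Mo}{M^{\circ}}

\begin{document}

\title{The Price of Anarchy of Buying Targeting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advertisers with independent private values simultaneously buy data about their own values and then bid in a second price auction. This game is known to have an efficient equilibrium, but it can also have inefficient ones. We determine exactly how inefficient they can be. Let $\OPT$ be the welfare, net of data costs, of the best simultaneous assignment of data, and let $W_0$ be the welfare without data. For arbitrary value distributions, data sources and prices, every coarse correlated equilibrium has net welfare at least $\max\{\OPT-W_0,\ \OPT/2\}$. Both bounds are tight, even for strict pure equilibria with binary values and one source per advertiser. For VCG position auctions and matroid auctions we prove the bound $\max\{\OPT-\frac32W_0,\ \OPT/3\}$. No constant fraction can be guaranteed if values are correlated, or if some advertisers can use two slots while others can use only one.
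\end{abstract}

\section{Introduction}

What targeting data is worth to an advertiser depends on what her competitors know. Bhawalkar, Hummel and Vassilvitskii \cite{BHV} made this precise by studying a game in which advertisers decide whether to buy data before a second price auction. They found few regularities. Signals can be complements, a rival's purchase can raise or lower the value of data, and advertisers can be hurt by its availability. They closed by asking for a data marketplace with good welfare.

The simplest marketplace offers each source at its cost and lets every advertiser decide for herself. With independent private values, the best assignment of data is an equilibrium of this market \cite{BV}. The difficulty is that there are other equilibria. Suppose a national retailer buys no data and bids her average value on every user. Small specialists cannot beat that bid even on their best users, so they buy no data either. Prices then stay low, and the retailer has no reason to find out which users she does not want. The market is stuck, although targeting would create a great deal of value.

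How much can be lost in this way? For general investments in one's value, almost everything can. Let one bidder be able to raise her value from $0$ to $1$ at cost $1-\epsilon$, and another from $0$ to $\frac12$ at cost $\epsilon$. It is an equilibrium for only the first to invest, and its welfare is $\epsilon$. We show that information is different. It spreads an advertiser's estimate of her value without changing its mean, and this fact alone limits the damage. We assume nothing about symmetry, the shape of the distributions, or diminishing returns to data. The results are as follows.

{\em The Welfare Loss} (Section \ref{sec:additive}). In a second price auction with independent private values, every equilibrium is within $W_0$ of the best simultaneous assignment of data. Here $W_0$ is the value of an untargeted impression, and welfare is net of data costs. So if well coordinated targeting multiplies welfare by $K$, every equilibrium multiplies it by at least $K-1$. This is tight for every $K\ge2$.

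{\em The Price of Anarchy} (Section \ref{sec:poa}). In the same setting, every equilibrium attains half of the optimum, and this is tight. A separate argument is needed, because equilibrium welfare can fall below $W_0$. Both bounds survive when menus and prices are private information, as long as mean values are known.

{\em Multiple Slots} (Section \ref{sec:matroid}). In VCG position auctions and matroid auctions with independent private values, the loss is at most $\frac32W_0$ and the price of anarchy is at most $3$. We do not claim that these constants are tight.

{\em Limits} (Section \ref{sec:limits}). The price of anarchy is unbounded with correlated values. It is also unbounded with independent values and two slots, once some advertisers can use both.

\subsection{Related Work}

The game we study generalizes the private values game of \cite{BHV}, where a pure equilibrium is shown to exist for symmetric advertisers. The closest welfare result is that of Bergemann and V\"alim\"aki \cite{BV}, who show that VCG mechanisms support efficient information acquisition under private values. \cite{Stegeman} and \cite{EP} prove that an efficient equilibrium exists when entry is costly, and \cite{Ozbek} uses the fact that welfare is a potential of the acquisition game to design optimal auctions. \cite{QK} gives conditions under which the symmetric equilibrium of an investment game before a position auction is efficient. These results concern a selected equilibrium. To our knowledge, no constant bound on the worst equilibrium was known.

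A second line of work bounds the welfare of all equilibria under other forms of learning. Kleinberg, Waggoner and Weyl \cite{KWW} show that the Dutch auction is approximately efficient when bidders can inspect the item while the clock runs. They also show that every simultaneous procedure can be arbitrarily worse than the best sequential one. Our benchmark is the best simultaneous assignment, as in \cite{BV}, which suits data contracts signed before the impressions arrive. Our examples use rare, very large values, as theirs do. \cite{BILL} extends the guarantees of smooth auctions to bidders who buy information about their competitors, whereas our bidders learn about themselves.

Our reduction from equilibria to inequalities is a smoothness argument \cite{Roughgarden}, and the extension to private menus uses the resampling device of \cite{RoughgardenBayes,Syrgkanis}. The factor $2$ for valid utility games \cite{Vetta} does not apply, since it needs a monotone welfare function, and it fails in the investment example above. For matroids we use the concavity of Poisson rounding, due to Dughmi, Roughgarden and Yan \cite{DRY}.

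\section{Preliminaries}
\label{sec:model}

There are $n$ risk neutral advertisers with quasilinear utility, and one impression. Advertiser $i$ has a value $v_i\ge0$ with finite mean $\mu_i$. She chooses a bundle $d_i$ of data from a finite menu, pays $c_i(d_i)\ge0$, and observes the signals in the bundle. The menu contains the empty bundle $\emptyset$, which is free and uninformative. Prices of bundles are otherwise arbitrary, and so is the joint distribution of $v_i$ and the signals offered to $i$. Until Section \ref{sec:limits} we assume {\em independent private values}: the values and signals of different advertisers are independent.

The impression is sold in a second price auction, where each advertiser follows her dominant strategy of bidding her posterior mean $X_i$. A profile $d$ of bundles thus produces independent bids with $\E X_i=\mu_i$. Let $M$ be the highest bid, $M_2$ the second highest, and $M_{-i}$ the highest bid other than $X_i$. Each is $0$ if there is no such bid. Utilities, revenue and welfare are
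\[
u_i(d)=\E(X_i-M_{-i})_+-c_i(d_i),\qquad \Rev(d)=\E M_2,
\]
\[
W(d)=\Rev(d)+\sum_iu_i(d)=\E M-\sum_ic_i(d_i).
\]
If data is sold at cost, $W$ is social welfare. In general it is the joint surplus of the advertisers and the publisher. We write $\OPT=\max_dW(d)$ and $W_0=W(\emptyset,\dots,\emptyset)=\max_i\mu_i$, and we assume $W_0>0$.

An {\em equilibrium} is a coarse correlated equilibrium: a random profile $d$, independent of values and signals, such that $\E u_i(d)\ge\E u_i(d_i',d_{-i})$ for every $i$ and every bundle $d_i'$. This includes pure and mixed Nash equilibria and the limits of no-regret learning. Its welfare is $\E W(d)$.

Let $X=(X_i)$ be the bids under a profile $d$. Let $Y=(Y_j)$ be the bids under a profile $o$, drawn independently of $X$. Define the {\em gap}
\[
\Gamma(X,Y)=\E\max_jY_j-\sum_j\E(Y_j-M)_+-\E M_2 .
\]
Since $M_{-i}\le M$, we have
\begin{equation}\label{e:reduce}
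W(o)\le\Rev(d)+\sum_iu_i(o_i,d_{-i})+\Gamma(X,Y).
\end{equation}
In equilibrium, the first two terms on the right have total expectation at most $\E W(d)$. It remains to bound the gap, which does not involve prices.

For $t\ge0$ put $x_i(t)=\Pr[X_i>t]$ and $y_j(t)=\Pr[Y_j>t]$, and let $F=\prod_i(1-x_i)$ and $G=\prod_j(1-y_j)$. Let $S(t)$ and $Q(t)$ be the probabilities that exactly one, and at least two, of the $X_i$ exceed $t$. Then
\begin{equation}\label{e:phi}
\Gamma(X,Y)=\int_0^\infty\phi(t)\,dt,\qquad\text{where}\quad\phi=1-G-F\sum_jy_j-Q .
\end{equation}
Because $\sum_jy_j\ge1-G$, we always have
\begin{equation}\label{e:phiS}
\phi\le(1-F)(1-G)-Q\le S.
\end{equation}

Every distribution on $[0,\infty)$ with mean $\mu$ is a mixture of distributions on $[0,\infty)$ that have mean $\mu$ and at most two support points. This is the decomposition used in the Skorokhod embedding \cite{Durrett}. By conditioning on the mixture components, which preserves independence and all means, it suffices to prove our bounds on $\Gamma$ for such {\em two-point} variables. We write $(a,p,H)$ for the variable that equals its {\em upper value} $H$ with probability $p>0$ and its {\em lower value} $a<H$ otherwise. A positive constant $H$ is written $(0,1,H)$, and variables that are identically zero are dropped.

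\section{The Welfare Loss}
\label{sec:additive}

We show that the gap is at most the largest mean. We first bound $\phi$ at one level $t$, and then integrate over the levels.

\subsection{A Single Price Level}

Fix lists of probabilities $x_1,x_2,\dots$ and $y_1,y_2,\dots$, and define $F$, $G$ and $\phi$ from them as above. Let $F_i=\prod_{l\le i}(1-x_l)$ and $G_j=\prod_{l\le j}(1-y_l)$. For $g\in(\max(F,G),1]$, let $i(g)$ and $j(g)$ be the indices with $F_i<g\le F_{i-1}$ and $G_j<g\le G_{j-1}$.

\begin{lemma}\label{l:merge}
$\displaystyle \phi\le\int_{\max(F,G)}^1\max\big(x_{i(g)},y_{j(g)}\big)\,dg$.
\end{lemma}
\begin{proof}
By continuity we may assume that all the probabilities are below $1$. Put
\[
A_i=\sum_{l\le i}\frac{x_l}{1-x_l}\ge-\ln F_i,\qquad B_j=\sum_{l\le j}y_l\le-\ln G_j .
\]
Let $\phi(i,j)$ be the value of $\phi$ for the first $i$ and the first $j$ entries of the two lists. Exactly one of the first $i$ events occurs with probability $F_iA_i$. Hence $\phi(0,0)=0$ and
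\[
\phi(i,j+1)-\phi(i,j)=y_{j+1}(G_j-F_i),\qquad
\phi(i+1,j)-\phi(i,j)=x_{i+1}F_i(B_j-A_i).
\]
Starting from $(0,0)$, increase $j$ if $G_j>F_i$, and increase $i$ otherwise. This rule maintains $F_{i-1}\ge G_j$ when $i\ge1$, and $G_{j-1}\ge F_i$ when $j\ge1$. In each step let $J$ be the interval through which $\max(F_i,G_j)$ falls. We claim that $\phi$ rises by at most $\int_J\max(x_{i(g)},y_{j(g)})\,dg$.

Suppose $j$ increases, so that $i\ge1$. Then $|J|=\min(G_j-F_i,\ y_{j+1}G_j)$, and on $J$ we have $i(g)=i$ and $j(g)=j+1$. Also $F_i\ge(1-x_i)G_j$, so $G_j-F_i\le x_iG_j$. Whichever term attains the minimum, $y_{j+1}(G_j-F_i)\le\max(x_i,y_{j+1})|J|$.

Suppose $i$ increases. If $j=0$, then $F_i=1$ and $\phi$ does not change. If $j\ge1$, then
\[
B_j-A_i\le y_j+\ln\frac{F_i}{G_{j-1}}\le y_j+\frac{F_i}{G_{j-1}}-1=\frac{F_i-G_j}{G_{j-1}}\le\frac{F_i-G_j}{F_i}.
\]
So $\phi$ rises by at most $x_{i+1}(F_i-G_j)$, and the previous paragraph applies with the lists exchanged. This proves the claim.

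The process stops when the rule calls for an entry from an exhausted list. We then append the rest of the other list. If the $x$ list is exhausted, then $G_j\le F_i$ from then on. If the $y$ list is exhausted, then $B_j\le-\ln G_j\le-\ln F_i\le A_i$ from then on. In both cases the remaining increments are nonpositive. The intervals $J$ are disjoint and lie in $(\max(F,G),1]$, which gives the lemma.
\end{proof}

\subsection{Integrating over the Levels}

\begin{lemma}\label{l:tail}
Let all $X_i$ and $Y_j$ be two-point variables with means at most $1$. If $\ell>0$ is at least the lower value of every $X_i$, then
\[
\int_\ell^\infty\phi(t)\,dt\le\E(1-\ell/M)_+,
\]
where $(1-\ell/M)_+=0$ when $M=0$.
\end{lemma}
\begin{proof}
Setting the lower values of the $X_i$ to zero changes neither side, so we do this.

First suppose that the lower values of the $Y_j$ are also zero. Order each list by decreasing upper value. Let $m(g)=\inf\{t\ge0:F(t)\ge g\}$ be the quantile function of $M$, let $m'(g)$ be that of $\max_jY_j$, and put $T=\min(m,m')$. Apply Lemma \ref{l:merge} at a level $t$. The range of integration is $\{g:T(g)>t\}$. On this range $X_{i(g)}$ has upper value $m(g)$, so the bound on its mean gives $x_{i(g)}\le\min(1,1/m(g))$. Likewise $y_{j(g)}\le\min(1,1/m'(g))$. Therefore
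\begin{equation}\label{e:level}
\phi(t)\le\int_0^1\frac{\one\{T(g)>t\}}{\max(T(g),1)}\,dg .
\end{equation}
Integrating over $t>\ell$ gives at most $\int_0^1(1-\ell/T)_+\,dg\le\E(1-\ell/M)_+$.

In general, let $Y_1=(b,p,H)$ have the largest lower value among the $Y_j$. Since $G=0$ below $b$, setting the other lower values to zero can only increase $\phi$. Write $\xi_h(t)=\frac1h\one\{t<h\}$. For $b>0$ we have
\[
y_1=(1-p)b\cdot\xi_b+pH\cdot\xi_H ,
\]
and the two coefficients sum to $\E Y_1\le1$. So $y_1$ is a convex combination of $\xi_b$, $\xi_H$ and the zero function. As $\phi$ is affine in $y_1$, it suffices to treat $y_1=0$ and $y_1=\xi_h$. The first case, and the second with $h\ge1$, were handled above.

For $h<1$ the function $\xi_h$ is not a probability, but formula (\ref{e:phi}) still makes sense. It gives $\phi=\phi^\circ+\xi_h\cdot(G^\circ-F)$, where $\phi^\circ$, $G^\circ$ and $T$ now refer to the lists without $Y_1$. Put $T^*=\max(T,h)$. For $t<h$, the difference $G^\circ(t)-F(t)$ is at most the measure of $\{g:T(g)\le t<m(g)\}$, and on this set $T^*=h$. Together with (\ref{e:level}) for $\phi^\circ$, this shows that for every $t$,
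\[
\phi(t)\le\int_0^1\frac{\one\{\min(T^*(g),m(g))>t\}}{T^*(g)}\,dg .
\]
We integrate over $t>\ell$ and use $(\min(T^*,m)-\ell)_+/T^*\le(1-\ell/m)_+$.
\end{proof}

\begin{theorem}\label{t:additive}
For independent nonnegative variables with means at most $\mu$, we have $\Gamma(X,Y)\le\mu$. Consequently, in a second price auction with independent private values, every equilibrium has welfare at least $\OPT-W_0$.
\end{theorem}
\begin{proof}
Scale so that $\mu=1$, and assume that the variables are two-point. Let $X_1=(a,p,H)$ have the largest lower value among the $X_i$. If no lower value is positive, let $\ell\to0$ in Lemma \ref{l:tail}.

Otherwise put $f=\Pr[M_{-1}\le a]$. For $t<a$ we have $X_1>t$ surely, so $\phi(t)\le S(t)\le f$ by (\ref{e:phiS}). Lemma \ref{l:tail} with $\ell=a$ gives
\[
\Gamma\le af+\E(1-a/M)_+\le(1-f)+f\big[a+p(1-a/H)\big].
\]
If $H\ge1$, the bracket is at most $a+p(H-a)=\E X_1\le1$. If $H<1$, it is at most $a+1-a/H\le1$. Hence $\Gamma\le1$. The second statement follows by taking expectations in (\ref{e:reduce}) with $o$ optimal.
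\end{proof}

The loss is therefore bounded by a quantity that does not depend on which data is for sale, what it costs, or how many advertisers can use it. The more targeting matters, the closer every equilibrium is to the optimum in relative terms. The retailer from the introduction shows that the bound cannot be improved.

\begin{theorem}\label{t:tight}
For every $K\ge2$ and $\epsilon>0$ there is an instance with $W_0=1$ and $\OPT\ge K-\epsilon$ that has a strict pure equilibrium of welfare at most $K-1$. Values are independent and binary, and each advertiser is offered one source, which reveals her value.
\end{theorem}
\begin{proof}
Advertiser $1$ has value $(0,\beta,1/\beta)$, and her data costs $2q$. There are $N$ small advertisers with values $(0,q,1)$, whose data costs $q/N$ each. If $K>2$, fix an integer $k>K-2$, put $m=(K-2)/k<1$, and add $k$ extra advertisers with values $(0,\beta,m/\beta)$ and free data. If $K=2$, take $k=0$. Choose $\beta$ small enough that $k\beta<q$, and that $\beta<m$ when $k>0$.

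Let only the extra advertisers take data. Advertiser $1$ then bids $1$, so data is worthless to a small advertiser. An extra advertiser has positive utility with data and zero without it. Data would raise the auction utility of advertiser $1$ by at most
\[
1-\E(1-M_{-1})_+=\E\min(M_{-1},1)\le q+k\beta<2q .
\]
So this profile is a strict equilibrium. Its welfare is at most $1+(K-2)$.

If everyone takes data, then as $\beta\to0$ welfare tends to $K-(1-q)^N-3q$. We choose $q$ small, then $N$ large, then $\beta$ small.
\end{proof}

\section{The Price of Anarchy}
\label{sec:poa}

If equilibrium welfare were always at least $W_0$, Theorem \ref{t:additive} would give a price of anarchy of $2$ at once. This is not the case.

\begin{observation}\label{o:below}
With independent private values, a strict pure equilibrium can have welfare below $W_0$.
\end{observation}
\begin{proof}
Advertiser $1$ has value $(0,\beta,1/\beta)$ and can learn it for $0.7$. Advertiser $2$ has value $(0,\frac12,1)$ and can learn it for $0.2$. Advertiser $3$ has the known value $\frac12$. Let the first two buy. As $\beta\to0$ their gains from data tend to $\frac34$ and $\frac14$, so this is a strict equilibrium. Its welfare tends to $1+\frac34-0.9<1=W_0$.
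\end{proof}

We instead compare the gap with the revenue plus the utilities that advertisers can secure by buying nothing. Scale so that $W_0=1$, and let $U(v)=\min(v,1)+(1-1/v)_+$. For two-point variables, (\ref{e:phiS}) and Lemma \ref{l:tail} with $\ell=1$ give
\begin{equation}\label{e:split}
\Gamma(X,Y)\le\int_0^1S+\E(1-1/M)_+=\E\big[U(M)-\min(M_2,1)\big].
\end{equation}
The right side no longer involves $Y$. Our goal is to show that
\[
D(X)=\E\big[M_2+\min(M_2,1)-U(M)\big]+\sum_i\E(\mu_i-M_{-i})_+
\]
is nonnegative, where $\mu_i=\E X_i$.

\subsection{Removing the Highest Bid}

Throughout this subsection, $X$ is a list of independent two-point variables with means at most $1$. We use induction on the total number of positive support points. Let $X_n=(a,p,H)$ have the largest upper value, and let $\mu$ be its mean. Let $X^-$ be the list in which $X_n$ is replaced by the constant $a$, whose mean is $a$. This list has one positive support point fewer. Write $\Mo=M_{-n}$, let $\Fo$ be its cdf, and put
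\[
L=\min(H,1),\qquad s=L/H,\qquad \eta=\E(\Mo-1)_+ .
\]
Note that $pH\le\mu\le L$, so $p\le s$.

Given $X_n=a$, the terms of $D(X)$ agree with those of $D(X^-)$, except for the $n$th term of the sum. That term is $\int_0^\mu\Fo$ in $D(X)$ and $\int_0^a\Fo$ in $D(X^-)$. Given $X_n=H$, we have $M_2=\Mo$ and $U(M)=2L-Ls$, and the other terms of the sum vanish. Also $\E[\Mo+\min(\Mo,1)]=2L-2\int_0^L\Fo+\eta$. Combining these facts,
\begin{equation}\label{e:rec}
D(X)=(1-p)D(X^-)+p\Big[Ls+\eta-\int_0^a\Fo-2\int_a^L\Fo\Big]+\int_a^\mu\Fo .
\end{equation}

We need two inductive bounds. The first holds for all lists. The second takes over once the list contains a variable of mean $1$. Let $k(v)=(1-v^{-1/2})_+$ with $k(0)=0$, and note that $2k(v)\le(v-1)_+$.

\begin{lemma}\label{l:first}
If all means are at most $1$, then $D(X)\ge V(X)$, where
\[
V(X)=\int_0^1\Big[\big(F(t)-\E k(M)\big)_+^2-F(t)\Big]dt .
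\]
\end{lemma}
\begin{proof}
Both sides vanish for the empty list. For the inductive step, write $k=k(H)=1-\sqrt s$ and $z(t)=\Fo(t)-\E k(\Mo)$. The integrands of $V(X)$ and $V(X^-)$ vanish outside $[a,L)$, and
\[
V(X)-(1-p)V(X^-)=\int_a^L\Big[\big((1-p)z-pk\big)_+^2-(1-p)z_+^2\Big].
\]
Define
\[
\gamma=s-2z+\frac1p\Big[(1-p)z_+^2-\big((1-p)z-pk\big)_+^2\Big].
\]
By (\ref{e:rec}) and $\eta\ge2\E k(\Mo)$, it suffices to prove
\begin{equation}\label{e:step}
\int_0^a(s-\Fo)+\int_a^L\gamma+\frac1p\int_a^\mu\Fo\ge0 .
\end{equation}

The bracket in $\gamma$ is nonnegative, so $\gamma\ge s-2\Fo$. For $p<1$ we also have $\gamma\ge-p/(1-p)$. This is clear if $z\le0$. If $z>0$, we drop the positive parts and use $s=(1-k)^2$ to get
\[
\gamma\ge(1-p)(z+k)^2-2(z+k)+1\ge1-\frac1{1-p}.
\]

Let $\theta=p/s\in[p,1]$ and $\mu^*=a+\theta(L-a)$. Since $\mu=a+p(H-a)$, we have $\mu-\mu^*=pa(1/s-1)\ge0$. As $\Fo$ is nondecreasing and at most $1$,
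\[
\int_0^a(s-\Fo)+\frac1p\int_{\mu^*}^\mu\Fo\ge a\,\Fo(a)\Big(s+\frac1s-2\Big)\ge0 .
\]
What remains of (\ref{e:step}) is the integral over $(a,L)$ of a function that equals $\gamma+\Fo/p$ on the first $\theta$ fraction of the interval and $\gamma$ on the rest. If $p\le\frac12$, its average is at least
\[
\theta s-(1-\theta)\frac p{1-p}\ge p-p=0 .
\]
If $p>\frac12$, its average is at least
\[
\theta\Big(s+\frac1p-2\Big)+(1-\theta)(s-2)=s+\frac1s-2\ge0 .
\]
This proves (\ref{e:step}).
\end{proof}

\begin{lemma}\label{l:second}
If the largest mean equals $1$, then $D(X)\ge\frac12r(X)_+^2$, where
\[
r(X)=2\E(1-M)_+-\E(M-1)_+ .
\]
\end{lemma}
\begin{proof}
Now $H\ge1$, so $L=1$ and $s=1/H$. Write $D=D(X)$, $r=r(X)$ and $\rho=r(X^-)$. Then
\begin{equation}\label{e:r}
\rho=2\int_a^1\Fo-\eta,\qquad r=(1-p)\rho-p(H-1).
\end{equation}

{\em Case 1: $\mu=1$.} This case uses no induction hypothesis. If $X_n$ is the constant $1$, then $r=0$, and (\ref{e:rec}) gives $D=1-\int_0^1\Fo\ge0$. Otherwise $a<1<H$. Put
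\[
\delta=(1-p)(1-a)=p(H-1)\le1-s,\qquad f=\frac1{1-a}\int_a^1\Fo,\qquad z=f-\frac\eta2\le1 .
\]
Lemma \ref{l:first} gives $D(X^-)\ge\int_a^1[(\Fo-\eta/2)_+^2-\Fo]$. We substitute this into (\ref{e:rec}), and use Jensen's inequality and $\int_0^1\Fo\le f$. The result is
\[
D\ge\delta z_+^2+p\Big[s+\eta-\int_0^1\Fo\Big]\ge\delta z_+^2+p(s-z).
\]
Also $r=2\delta f-(1-p)\eta-\delta\le\delta(2z-1)$. If $z\le0$ we are done. If $z>0$, substituting $p=\delta s/(1-s)$ gives
\[
D\ge\frac\delta{1-s}\Big[(z-s)^2+sz(1-z)\Big]\ge0,
\]
which settles $z\le\frac12$. For $z>\frac12$ we have $0\le(1-s)(2z-1)\le(z-s)+s(1-z)$. Squaring,
\[
(1-s)^2(2z-1)^2\le2(z-s)^2+2s^2(1-z)^2\le2\big[(z-s)^2+sz(1-z)\big].
\]
Hence $D\ge\frac12\delta(1-s)(2z-1)^2\ge\frac12\delta^2(2z-1)^2\ge\frac12r_+^2$.

{\em Case 2: $\mu<1$.} Then $X^-$ contains a variable of mean $1$, say $X_1$, and $D(X^-)\ge\frac12\rho_+^2$ by induction. Let $M^-$ be the maximum of $X^-$. Since $\E M^-\ge1$, we have $\rho\le\E(1-M^-)_+$. Moreover $M^-\ge a$ and $(1-M^-)_+\le1-X_1/H$. Thus
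\[
\rho\le\min(1-a,\ 1-s).
\]
By (\ref{e:rec}), (\ref{e:r}) and the monotonicity of $\Fo$,
\[
D\ge\tfrac12(1-p)\rho_+^2+p\big[s-\rho+(H-2a)\Fo(a)\big].
\]
If the bracket is nonnegative we are done, because $r\le(1-p)\rho$. When $H<2a$, the bracket is at least $s+H-2a-\rho\ge2(1-a)-\rho\ge0$. So we may assume $H\ge2a$ and $\rho>s$. Then $s<\rho\le1-s$, so $p\le s<\frac12$, and
\[
D\ge\tfrac12(1-p)\rho^2+p(s-\rho).
\]
If $r\le0$, we note that the right side is at least $\frac14\rho^2-p\rho+p^2\ge0$. If $r>0$, then $r^2\le\rho r=(1-p)\rho^2-p\rho(H-1)$, so
\[
D-\tfrac12r^2\ge p\big[s-\tfrac12\rho(3-H)\big].
\]
This is clearly nonnegative for $H\ge3$. For $H<3$ it is nonnegative because $\rho\le1-s=s(H-1)$ and $(H-1)(3-H)\le1$.
\end{proof}

\subsection{Equilibrium Welfare}

\begin{theorem}\label{t:poa}
In a second price auction with independent private values, every equilibrium has welfare at least $\OPT/2$. The constant cannot be improved, even for strict pure equilibria.
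\end{theorem}
\begin{proof}
Suppose that $\E X_i=\E Y_i=\mu_i$ for all $i$. After scaling and passing to two-point variables, (\ref{e:split}) and Lemma \ref{l:second} show that
\[
\Gamma(X,Y)\le\E M_2+\sum_i\E(\mu_i-M_{-i})_+ .
\]
The $i$th term of the sum is $u_i(\emptyset,d_{-i})$. By (\ref{e:reduce}), any two profiles $d$ and $o$ satisfy
\begin{equation}\label{e:smooth}
W(o)\le\Big[\Rev(d)+\sum_iu_i(o_i,d_{-i})\Big]+\Big[\Rev(d)+\sum_iu_i(\emptyset,d_{-i})\Big].
\end{equation}
In equilibrium each bracket has expectation at most $\E W(d)$. Tightness is Theorem \ref{t:tight} with $K=2$.
\end{proof}

The second bracket in (\ref{e:smooth}) is what separates data from other investments. An advertiser who saves the price of her data keeps her whole expected value and can still bid on it. This limits how much of the surplus can be spent on data that mainly deters others.

The inequalities behind Theorems \ref{t:additive} and \ref{t:poa} hold profile by profile, so they carry over to richer settings.

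\begin{corollary}\label{c:ext}
Welfare is at least $\max\{\OPT-W_0,\OPT/2\}$ in each of the following cases.
\begin{enumerate}
\item[(a)] Any equilibrium of the game in which a public context is revealed after bundles are bought, and advertisers' values and signals are independent given the context. Here $W_0=\E\max_i\E[v_i\mid\text{context}]$.
\item[(b)] Any Bayes--Nash equilibrium of the game in which each advertiser independently draws one of finitely many private types. A type determines her value distribution, menu and prices, but all her types have the same mean $\mu_i$. Here $\OPT$ is the expected welfare of a planner who sees all types before assigning bundles.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply the two bounds on $\Gamma$ in each context and average. For (b), let $o(\tau)$ be the planner's choice at the type profile $\tau$. Advertiser $i$ can sample types $\tau_{-i}'$ for the others and buy $o_i(\tau_i,\tau_{-i}')$. This earns her the same expected utility as using $o_i(\tau)$, with type $\tau_i$, against equilibrium play at an independent type profile. The two bounds on $\Gamma$ apply to the bids $Y$ under $o(\tau)$ and the bids $X$ under that play, since their means agree. Taking expectations in (\ref{e:reduce}) and (\ref{e:smooth}) gives the result.
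\end{proof}

Part (b) bears on the marketplace question of \cite{BHV}. Selling data at cost requires no reports from anyone. Under the assumptions of (b), no mechanism that assigns data simultaneously can improve on it by more than $W_0$, or by more than a factor of two.

\section{Multiple Slots}
\label{sec:matroid}

Suppose now that several advertisers can be shown, that the feasible sets are the independent sets of a matroid, and that the VCG mechanism is used. We also allow a position auction with click rates $\alpha_1\ge\alpha_2\ge\cdots$, where $v_i$ is a value per click and each advertiser takes at most one slot. As before, $W_0$ is the welfare without data.

\begin{theorem}\label{t:matroid}
In a VCG matroid auction or position auction with independent private values, every equilibrium has welfare at least $\max\{\OPT-\frac32W_0,\ \OPT/3\}$.
\end{theorem}
\begin{proof}
Put $W^\flat(d)=\Rev(d)+\sum_iu_i(\emptyset,d_{-i})$. We show that all profiles $d$ and $o$ satisfy
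\begin{align}
W(o)&\le\Rev(d)+\sum_iu_i(o_i,d_{-i})+\tfrac12W_0+\min\{W_0,W^\flat(d)\},\label{e:m1}\\
W_0&\le2W^\flat(d).\label{e:m2}
\end{align}
These imply the theorem, since $\E W^\flat(d)\le\E W(d)$ in equilibrium. Prices cancel in (\ref{e:m1}). Before data costs, the welfare, utilities and revenue of a position auction are sums of those of the uniform matroids of rank $j$, with weights $\alpha_j-\alpha_{j+1}\ge0$. So it suffices to treat one matroid.

Let $\rk$ be the rank function. Let $R(z)$ be the expected rank of a set that contains each $i$ independently with probability $z_i$. Let $\tau_i$ be the VCG threshold of advertiser $i$ under the bids $X$. Thus $\tau_i\le t$ exactly when $\{j\ne i:X_j>t\}$ does not span $i$, and $m_i(t):=\Pr[\tau_i\le t]=\partial_iR(x(t))$. Welfare before data costs is $\int R(x)$, and
\[
\Rev(d)=\int\Big[R(x)-\sum_im_ix_i\Big],\qquad u_i(o_i,d_{-i})=\int m_iy_i-c_i(o_i),\qquad u_i(\emptyset,d_{-i})=\int_0^{\mu_i}m_i .
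\]
Advertisers who strictly exceed their thresholds form an independent set. Also $\mu_i\le\tau_i+(\mu_i-\tau_i)_+$. Hence
\begin{equation}\label{e:win}
m_i(t)x_i(t)\le\Pr[X_i>\tau_i],\qquad\sum_i\mu_i\Pr[X_i>\tau_i]\le\min\{W_0,W^\flat(d)\}.
\end{equation}
The first inequality, and the bound by $W_0$ in the second, hold for arbitrary independent bids.

The function $\nu\mapsto R(1-e^{-\nu})$, with the exponential taken coordinatewise, is concave on $[0,\infty)^n$ \cite{DRY}. Indeed, its Hessian has entries $\E[\rk(A+i+j)-\rk(A+i)-\rk(A+j)+\rk(A)]$, where $A$ is the random set. For each $A$, this matrix is minus a sum of all-ones blocks, one for each parallel class of the contraction by $A$. The tangent plane at the point with coordinates $-\ln(1-x_i)$ gives
\begin{equation}\label{e:tangent}
R(1-e^{-\nu})\le R(x)-\sum_im_ix_i+\sum_im_i\big[(1-x_i)\nu_i+\psi(x_i)\big],
\end{equation}
where $\psi(x)=x+(1-x)\ln(1-x)=\sum_{l\ge2}\frac{x^l}{l(l-1)}$. The case $x_i=1$ follows by continuity. The series shows that $\psi(x)\le x^2$ and $\psi(x)\le\frac{x^2}{2(1-x)}$.

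To prove (\ref{e:m1}), take $\nu=y(t)$ in (\ref{e:tangent}) and integrate. By (\ref{e:win}), $\sum_i\int m_i\psi(x_i)\le\sum_i\int m_ix_i^2\le\min\{W_0,W^\flat(d)\}$. It remains to show that $\int[R(y)-R(1-e^{-y})]\le\frac12W_0$. For $\theta\in(0,1]$ let $z^\theta_j=(1-e^{-\theta y_j})/\theta$. As a function of $t$, this is the tail probability of a nonnegative random variable, and it tends to $y_j$ as $\theta\to0$. The inequality $2(e^w-1-w)\le w(e^w-1)$ for $w\ge0$ gives $-\partial z_j^\theta/\partial\theta\le\frac12y_jz_j^\theta$. So
\[
\int\big[R(y)-R(1-e^{-y})\big]dt\le\frac12\int_0^1\sum_j\int\partial_jR(z^\theta)\,z_j^\theta\,y_j\,dt\,d\theta\le\frac12W_0 .
\]
The last step applies (\ref{e:win}) to bids with tails $z^\theta$, and uses $\int y_j=\mu_j$.

To prove (\ref{e:m2}), take $\nu_i=\frac32\one\{t<\mu_i\}$. The left side of (\ref{e:tangent}) is then at least $(1-e^{-3/2})\,\rk\{i:\mu_i>t\}$, whose integral is at least $\frac34W_0$. Therefore
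\begin{equation}\label{e:m3}
\tfrac34W_0\le\Rev(d)+\sum_i\int_0^{\mu_i}m_i\big[\tfrac32(1-x_i)+x_i\big]+\sum_i\int_{\mu_i}^\infty m_i\psi(x_i).
\end{equation}
Since $\int_{\mu_i}^\infty x_i=\int_0^{\mu_i}(1-x_i)\le\mu_i(1-x_i(\mu_i))$, we have $\int_{\mu_i}^\infty\frac{x_i}{1-x_i}\le\mu_i$. For $t\ge\mu_i$ we have $m_ix_i\le w_i:=\Pr[X_i>\max(\tau_i,\mu_i)]$. It follows that
\[
\int_{\mu_i}^\infty m_i\psi(x_i)\le\tfrac12w_i\mu_i\le\tfrac12\E\big[\tau_i\one\{X_i>\tau_i\}\big]+\tfrac12x_i(\mu_i)\int_0^{\mu_i}m_i .
\]
The sum of these terms is at most $\frac12\Rev(d)+\frac12\sum_i\int_0^{\mu_i}m_ix_i$. So the right side of (\ref{e:m3}) is at most $\frac32W^\flat(d)$, which gives (\ref{e:m2}).
\end{proof}

This proof also explains why the means control the loss. If every advertiser only rarely bids above a given level, the welfare at that level is nearly concave in these probabilities, and a local optimum is nearly global. The error comes from advertisers who exceed the level with substantial probability. An advertiser's mean limits the range of levels over which she can do so.

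\section{Limits of the Guarantee}
\label{sec:limits}

We close by showing that neither independence nor the restriction on feasible allocations can simply be dropped. With correlated values, bidding the posterior mean is no longer dominant. In the first example we therefore let a deviating advertiser change both her purchase, which the others do not observe, and her bids.

\begin{observation}\label{o:corr}
With one slot and correlated values, the ratio of $\OPT$ to the welfare of a pure Nash equilibrium can grow linearly in the number of advertisers.
\end{observation}
\begin{proof}
Let $N\ge3$. The user belongs to each of $N$ disjoint segments with probability $\frac1{2N}$, and to none with probability $\frac12$. Advertisers $A_i$ and $B_i$ value segment $i$ at $2N$ and $N$ respectively, and value all other users at $0$. They can learn their values for $1-\frac2N$ and $\frac1N$ respectively. One more advertiser values every user at $2$.

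Let only the $A_i$ buy data, and let everyone bid her posterior mean. Then $A_i$ has utility $\frac1N$. Without data, whenever her bid wins segment $i$ it also wins the users in no segment. The former are worth $1-\frac1N$ to her in expectation and the latter cost her $1$, so she cannot earn a positive amount. Advertiser $B_i$ faces a bid of $2N$ on her segment and cannot profit with or without data. The last advertiser bids her known value. So this is an equilibrium, and its welfare is $N+1-(N-2)=3$. If only the $B_i$ buy data, welfare is $N/2$.
\end{proof}

\begin{observation}\label{o:two}
Suppose two identical slots are sold by VCG, values are independent, and advertisers are either additive or unit-demand. Then the ratio of $\OPT$ to the welfare of a pure Nash equilibrium is unbounded.
\end{observation}
\begin{proof}
Fix $\lambda\in(0,1]$ and put $\nu=\sqrt\lambda$. There are $N$ additive advertisers, each with value $1$ per slot with probability $\lambda/N$ and $0$ otherwise. There are $N$ unit-demand advertisers, each with value $1$ with probability $\nu/N$ and $0$ otherwise. One more additive advertiser has the known value $\nu/N$ per slot, so any other advertiser without data has utility zero. Data reveals the buyer's value.

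Consider the profile in which only the $N$ additive advertisers buy. Set every advertiser's price equal to her gain from data against this profile, which makes it an equilibrium. As $N\to\infty$, the prices of the two groups sum to $2\lambda e^{-\lambda}$ and $\nu e^{-\lambda}$ respectively. Equilibrium welfare tends to $2(1-e^{-\lambda}-\lambda e^{-\lambda})\le\lambda^2$.

If only the unit-demand advertisers buy, welfare tends to $\E\min(Z,2)-\nu e^{-\lambda}$, where $Z$ is Poisson with mean $\nu$. Since $(Z-2)_+\le\binom Z3$, this is at least $\nu(1-e^{-\lambda})-\nu^3/6\ge\lambda^{3/2}/3$. The ratio is unbounded as $\lambda\to0$.
\end{proof}

\section{Conclusion}

With independent private values and a second price auction, uncoordinated data purchases lose at most the value of an untargeted impression, and at most half of the best simultaneous welfare. Both bounds are exact. Two questions remain open. For matroid and position auctions we have only placed the price of anarchy between $2$ and $3$. For correlated values, where selling data at cost can fail badly, it would be valuable to find a simple marketplace that restores a constant guarantee.

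\end{document}
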